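# Teacher Forcing Provably Keeps Wide Transformers from Learning to Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained by next-token prediction (NTP) fail to find paths in star graphs. Bachmann and Nagarajan attributed this to a shortcut that fits all answer tokens but the first and so removes the signal needed for planning. Previous theory either assumes that the shortcut has been learned or examines one gradient step on a fixed small graph. We prove the whole mechanism, starting from random initialization. The model is a causal softmax Transformer of any depth and of sufficiently large polynomial width, with all weights trained. The graphs have $d$ arms of length $H$, and the center and its neighbors have fixed names. Gradient descent on the unregularized cross-entropy learns the shortcut in polynomial time. It then chooses the correct arm with probability at most $1/d+o(1)$ for $\exp(\Omega(H^{2/3}))$ steps, and for $\exp(\Omega(H))$ steps when $d\ge\sqrt H$. The bound also covers low-noise SGD. We further show that a layerwise phase of multi-token prediction (MTP) with lookahead $H$ lets the same architecture solve the task in polynomially many steps, while the identical procedure with constant lookahead remains trapped.

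## 1 Introduction

To plan, a language model must choose an early token according to its later consequences. The star graph of Bachmann and Nagarajan (2024) is a minimal test of this ability. The prompt lists the edges of several paths leaving a common root and names the end of one of them. The answer is the path from the root to that goal. Only the first move involves a choice, and Transformers trained by NTP make that choice no better than chance.

Bachmann and Nagarajan proposed a two-part explanation. Teacher forcing reveals the previous node, so the model fits each later token by looking up one edge. This is the *Clever Hans cheat*. Those tokens then stop providing supervision, and the first token is too hard to learn alone. This account is a main motivation for MTP (Gloeckle et al., 2024).

Huang et al. (2026) compared the two objectives in a two-layer disentangled Transformer, on a star with two arms of two edges. They showed that MTP produces a reverse reasoning circuit and that the NTP gradient at initialization points away from it. An unfavorable first gradient does not say whether NTP recovers later, or whether a larger model finds another circuit. This leaves the basic question open:

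> *Does teacher-forced training of a Transformer need superpolynomial time to learn to plan?*

In this work, we prove that it does for wide Transformers, on star graphs in which the root and its neighbors have fixed names. Our model has learned token and position embeddings, multi-head causal attention, GELU feed-forward layers and RMS normalization. Every weight may be trained, with one learning rate and no regularizer. Theorem 1 shows that the model learns the cheat and then stays at chance for stretched-exponential time.

We next show that the prediction targets decide the outcome. Theorem 2 fixes the architecture, initialization, schedule and step sizes, and varies only how far ahead the auxiliary heads predict. Lookahead $H$ succeeds in polynomially many steps. Lookahead one fails, and so does any other constant lookahead.

**Technical novelty.** Hardness of the first token alone does not imply our result. Later positions reveal the intermediate steps of the plan, and they update the same weights. We control both sources of gradient. First, we show that the features of a deep softmax Transformer near initialization have stretched-exponentially small correlation with the correct move. The proof gives each of many positions two candidate tokens with complex attention weights and continues the network analytically in these weights. Second, we bound the total gradient reaching the backbone over the entire run. Known arguments for staying near initialization require a short horizon or a vanishing loss, and here we have neither.

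## 2 Related Work

**Hardness of planning.** The exponential bound of Bachmann and Nagarajan (2024) assumes that the learner searches over discrete subroutines. Hu et al. (2025) show that once the cheat is perfect, the remaining problem contains full parity, whose hardness they take as a conjecture. Abbe et al. (2024) and Wang et al. (2025) prove lower bounds for related tasks, using permutation symmetry and hidden permutations respectively. Both concern learning from the final label only. Xu et al. (2026) measure the limits of latent planning experimentally. To our knowledge, no earlier result bounds the time that teacher-forced training of a Transformer needs on star graphs.

**Benefits of intermediate supervision.** Our positive result follows the protocol of Huang et al. (2026): fixed auxiliary heads read intermediate layers, and layers are trained in phases. Its proof adapts the layerwise argument of Daniely (2026) for label hierarchies. We include it to complete the separation. Ma and Sojoudi (2026) analyze learning from explicit search traces, and Ashuach et al. (2026) find experimentally that auxiliary heads increase latent reasoning depth.

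**Theories of wide networks.** We build on lazy training (Jacot et al., 2018; Chizat et al., 2019), the Hermite analysis of random layers (Daniely et al., 2016), and the margin argument of Ji and Telgarsky (2020) for separable data. The suppression of one feature by another is known as gradient starvation (Pezeshki et al., 2021). Hahn (2020) observed that one token has little influence under soft attention. Lemma 2 is a high-order version of that observation, in the spirit of the interpolation method of Barvinok (2016).

## 3 Preliminaries

**Notation and task.** Norms are Euclidean or Frobenius unless marked otherwise, and $e_c$ is a standard basis vector. The vocabulary is $\{0,\dots,N-1\}$ with $N>dH$ and $d\ge2$.

A star graph has $d$ directed arms of $H$ edges. The root is named $0$. Its neighbors, the *exits*, are named $1,\dots,d$. All other nodes receive distinct uniformly random names. The prompt lists the edges in uniformly random order, each as a source token followed by a target token. It ends with a uniformly random leaf, the goal, followed by the root. The answer $y_1,\dots,y_H$ is the path to the goal, so $y_1$ is an exit. Throughout,

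$$h=\big\lfloor c_0\min\{H,(dH)^{2/3}\}\big\rfloor,$$

where $c_0>0$ is a small absolute constant.

**Architecture.** The Transformer has $L\ge2$ blocks, width $m$, and $A$ attention heads. Write $\hat X=X/\|X\|$. The initial state $X_i^{(0)}$ at position $i$ is the sum of a token embedding and a position embedding. Each block has its own $m\times m$ matrices and computes

$$Y_i=X_i+\beta W_O\,\mathrm{Attn}(\hat X_1,\dots,\hat X_i),\qquad X_i^{+}=Y_i+\beta W_2\,\psi(Y_i),$$

$$\psi(Y)=m^{-1/2}\sigma(\sqrt m\,W_1\hat Y).$$

Here $\sigma$ is GELU and $0<\beta\le1/(100L)$. Head $\alpha$ uses its own $m/A$ rows of $W_Q,W_K,W_V$ and takes a softmax over the scores $A\langle W_Q^\alpha\hat X_i,W_K^\alpha\hat X_j\rangle$, $j\le i$. On a prefix of length $p$, the output is

$$q=\mathrm{softmax}(Uf),\qquad f=\hat X_p^{(L)}.$$

We call $U$ the *readout* and the remaining weights $\theta$ the *backbone*. Let $n$ be an upper bound on $N$, $L$, $A$ and the sequence length.

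Initially $U=0$, every $W_Q=0$, and all other entries are independent $\mathcal N(0,1/m)$. Zero queries, a zero readout, and scores scaled by the inverse head dimension follow Yang et al. (2022). We also allow the *sparse initialization*, in which every $W_O$ and $W_2$ is zero except $W_2^{(1)},W_O^{(2)},W_2^{(2)}$.

**Training objective.** Let $t$ be uniform on $\{0,\dots,H-1\}$. The model sees the prompt and $y_1,\dots,y_t$, and the NTP loss is $\mathcal L=\mathbb E[-\log q(y_{t+1})]$.

Each SGD step uses $b$ fresh graphs, and $b=\infty$ means population gradient descent. The readout has step size $\eta$. Each backbone weight has any fixed step size in $[0,\eta/m]$. If states are rescaled to the usual norm $\sqrt m$, this includes standard-parametrization SGD with the single learning rate $\eta/m$.

A run of $T$ steps is *admissible* if

$$\eta\le\tfrac14,\qquad b\ge\eta^2T(n+\eta T)^2. \tag{1}$$

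Population gradient descent with $\eta\le1/4$ is always admissible. So is single-sample SGD with $\eta=T^{-3/4}/(2n)$.

**The cheat.** Let $\pi$ be the uniform distribution on the out-neighbors of the current node. Thus $\pi=e_{y_{t+1}}$ for $t\ge1$, and $\pi$ is uniform on the exits for $t=0$. We measure distance from the cheat by

$$\mathcal E(U,\theta)=\mathbb E\,\mathrm{KL}(\pi\,\|\,q).$$

## 4 NTP Fails to Plan, and Long Lookahead Repairs It

**Theorem 1 (The Clever Hans trap).** *There is an absolute constant $C$ such that the following holds for both initializations. Let $(n/\beta)^C\le m\le e^h$, and consider any admissible NTP run of $T\le e^h$ steps. With probability at least $1-4/n$ over the initialization and the minibatches:*

1. *The cheat is learned:*
$$\frac1T\sum_{s<T}\mathcal E(U_s,\theta_s)\le\frac{(n/\beta)^C}{\eta T}.$$
2. *Planning is not learned: at every step $s\le T$,*
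$$\mathbb E[q(y_1)\mid t=0]\le\frac1d+e^{-h}.$$

The second bound also limits the probability that a sampled answer is correct. When $n$ and $1/\beta$ are polynomial in $H$, the theorem applies at polynomial width for all large $H$.

**Adding lookahead.** Take $L=H+2$ and the sparse initialization. Training with lookahead $k$ has two phases.

*Phase I* has stages $j=1,\dots,H$. Stage $j$ uses a fixed auxiliary head $V_j\in\mathbb R^{N\times m}$, drawn independently and uniformly among matrices with orthonormal rows. For a scale $a>0$, its prediction and target are

$$z_j=a^{-1}V_jX_p^{(j+2)},\qquad \bar z_j=e_{y_{t+o_j}},\qquad o_j=\min\{k,H+1-j\}.$$

Targets beyond the end of the answer are zero. The stage trains $W_2^{(j+2)}$ on $\frac12\mathbb E\|z_j-\bar z_j\|^2$, using $J=\lceil a^{-3}\rceil$ gradient steps of size $a^2/(9\beta^2)$.

*Phase II* is NTP training as in Section 3, starting from $U=0$.

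**Theorem 2 (Separation by lookahead).** *Fix $k_0\ge1$. There are constants $C_1,C_2$, depending only on $k_0$, such that the following holds. Let $\varepsilon\in(0,1)$, $a=(\beta\varepsilon/n)^{C_1}$ and $a^{-C_2}\le m\le e^h$.*

1. *Let $k=H$. Let Phase II train only the readout, with $T=\lceil a^{-C_2}\rceil$, $\eta=T^{-3/4}/(2n)$ and any $b$. With probability at least $1-1/n$ over the initialization and auxiliary heads, a uniformly random iterate generates the entire path with probability at least $1-\varepsilon$, averaged over the minibatches.*
2. *Let $k\le k_0$. Then the conclusions of Theorem 1 hold for every admissible Phase II of at most $e^h$ steps, including the one in part 1.*

Part 1 shows in particular that the architecture can represent a planner. Part 2 shows that neither the layerwise schedule nor the extra heads explain the success.

## 5 Mechanism of the Failure

Theorem 1 combines two properties of the network with one property of the dynamics. Let $\theta_0$ be the initial backbone, and set

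$$\mathcal B=\{\theta:\|\theta-\theta_0\|\le r\},\qquad r=m^{-3/5}.$$

Both lemmas below assume the width range of Theorem 1. Appendices A and B contain the proofs.

### 5.1 The Shortcut Is Available at Initialization

The cheat is a low-degree function of the prefix, and the first two random blocks already expose it to a linear readout.

**Lemma 1 (Shortcut).** *With probability at least $1-1/m$, there is a readout $U^\circ$ whose exit rows are equal, with $\|U^\circ\|\le(n/\beta)^{O(1)}$ and $\mathcal E(U^\circ,\theta)\le e^{-10h}$ for all $\theta\in\mathcal B$.*

### 5.2 The Correct Move Is Invisible

Crossing the goal's arm with another arm, at any depth, changes the correct exit. Over many such crossings the label is a parity. Under diffuse attention, the features are extremely close to polynomials of lower degree than this parity. Let $\pi_o$ be the uniform distribution on the nodes at depth $o$.

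**Lemma 2 (Blindness).** *With probability at least $1-2/m$,*

$$\big\|\mathbb E[(e_{y_o}-\pi_o)F^\top\mid t=0]\big\|\le e^{-10h}$$

*holds simultaneously for all $\theta\in\mathcal B$, all $1\le o\le H/2$, and all of the following choices of $F$:*

- *the final features $f$;*
- *the activations $\psi$ of any block at the last position;*
- *$\mathrm{softmax}(Df)$, for any $D\in\mathbb R^{d\times m}$ with $\|D\|\le1$.*

*This remains true if each initial $W_2^{(l)}$ is replaced by a matrix of operator norm at most $3$ that depends only on the embeddings, the first $l$ blocks, and independent randomness.*

### 5.3 Why Training Does Not Escape

The backbone could acquire useful features by leaving $\mathcal B$. Its gradient has two parts. One is proportional to the probability of an illegal move, which the cheat drives down. The other passes through the differences between the exit rows of $U$, which blindness keeps small. The next theorem makes this precise for any architecture. Let $\Pi$ be the orthogonal projection onto the span of $\{e_c-e_{c'}:c,c'\text{ are exits}\}$.

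**Theorem 3 (Starvation).** *Let $f_\theta$ be any differentiable backbone with $\|f_\theta\|\le1$. Consider an admissible run from $U_0=0$. Let $\Gamma\ge n$ and $\epsilon\le(\Gamma+T)^{-4}$. Suppose that for all $\theta$ within distance $r$ of $\theta_0$:*

1. *the Jacobian of $f_\theta$ in $\theta$ has operator norm at most $G$ on every input;*
2. *$\mathcal E(U^\circ,\theta)\le\epsilon$, for a fixed $U^\circ$ with $\Pi U^\circ=0$ and $\|U^\circ\|\le\Gamma$;*
3. *$\|\mathbb E[(e_{y_{t+1}}-\pi)f_\theta^\top]\|\le\epsilon$.*

*If $m\ge16n^2G\Gamma^3/r$, then with probability at least $1-3/n$,*

$$\max_{s\le T}\|\theta_s-\theta_0\|\le r,\qquad\max_{s\le T}\|\Pi U_s\|\le1,\qquad\eta\sum_{s<T}\mathcal E(U_s,\theta_s)\le2n\Gamma^2.$$

The required width depends on $T$ only through $\Gamma$. Since the cheat has a margin, $\Gamma$ grows only logarithmically in $T$.

## 6 Conclusion

We proved that teacher forcing leads a wide, randomly initialized Transformer to the Clever Hans solution and leaves it there for stretched-exponential time. Both parts of the explanation of Bachmann and Nagarajan follow from the training dynamics. Auxiliary heads that reach the goal remove the obstruction, whereas in our protocol a fixed lookahead does not.

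**Limitations and future work.**

- The original benchmark also randomizes the names of the root and the exits. Our proof needs fixed exit names, because equal readout rows then represent the tie between exits exactly.
- We treat wide networks with a zero initial readout. We do not cover Adam, weight decay, large learning rates, or SGD noise above the level in (1).
- The accuracy bound concerns sampling from the model. It does not concern greedy decoding of nearly tied logits.
- The positive result uses layerwise training and a squared auxiliary loss. End-to-end MTP for this architecture, and lookaheads between a constant and $H$, remain open.

## Appendix A Technical Preliminaries

Constants $C,c$ may change from line to line. We write $u\approx v$ if $\|u-v\|\le Pm^{-1/3}$ uniformly over inputs and positions, where $P$ is a fixed polynomial in $n$ and $1/\beta$. In Appendix B.5, $P$ may also depend polynomially on $1/a$. The width is always chosen after $P$.

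### A.1 Reading Functions from the Residual Stream

We use the following standard facts for fixed unit vectors $u,v$.

- A matrix $W$ with $\mathcal N(0,1/m)$ entries satisfies $\|W\|_{\rm op}\le3$, $\langle u,Wv\rangle\approx0$ and $\langle Wu,Wv\rangle\approx\langle u,v\rangle$.
- The embeddings are orthonormal up to $\approx$, and $V_ju\approx0$.
- Let $g_1,\dots,g_m$ be independent standard Gaussian vectors. The empirical mean of a fixed polynomially bounded function of $(\langle g_i,u\rangle,\langle g_i,v\rangle)$ is $\approx$ its expectation. This follows by truncation and Hoeffding's inequality.

Each fact fails with probability at most $\exp(-m^c)$. There are at most $n^{n+1}$ prefixes, so a union bound covers every use below. When applying a fact to a matrix, we condition on all earlier weights.

Call a function of the input and position *readable* at a sublayer if it is $\approx\langle w,X_i\rangle$, where $X_i$ is the state there, $\|w\|\le P$, and $w$ depends only on weights up to that sublayer. Token indicators and polynomially bounded functions of the position are readable from the embeddings. At initialization we have three rules.

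**Persistence.** A readable function stays readable. Each later sublayer adds either zero or a fresh Gaussian matrix applied to a bounded vector, and the inner product of this with $w$ is $\approx0$.

**Averaging.** If $g_i$ is readable before an attention sublayer with Gaussian $W_O$, then $\frac1i\sum_{j\le i}g_j/\|X_j\|$ is readable after it. Attention is uniform because $W_Q=0$, so the vector $W_OW_Vw/\beta$ reads this average.

**Products.** Let $\nu\ge2$ be a fixed even integer. Let $w_1,\dots,w_\nu$ have norm at most $P$ and depend only on weights preceding a given $W_1$. There is a vector $v$, determined by these vectors and $W_1$, such that

$$\langle v,\psi(Y)\rangle\approx\|Y\|^{-\nu}\prod_{i=1}^\nu\langle w_i,Y\rangle,\qquad\|v\|\le C_\nu\prod_i\|w_i\|, \tag{2}$$

for every state $Y$ entering that feed-forward sublayer. If $W_2$ is Gaussian, then $W_2v/\beta$ reads this product after the sublayer.

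To prove (2), polarization reduces to the case where all $w_i$ equal one unit vector $w$. Gaussian integration by parts gives

$$\mathbb E\big[\mathrm{He}_\nu(\langle g,w\rangle)\,\sigma(\langle g,\hat Y\rangle)\big]=\gamma_\nu\langle w,\hat Y\rangle^\nu,\qquad\gamma_\nu=\mathbb E_{\xi\sim\mathcal N(0,1)}\sigma^{(\nu)}(\xi).$$

For GELU, $\sigma''=\varphi-\varphi''$, where $\varphi$ is the standard normal density. Hence $\gamma_\nu=\varphi_2^{(\nu-2)}(0)-\varphi_2^{(\nu)}(0)$, where $\varphi_2$ is the $\mathcal N(0,2)$ density. These two derivatives have opposite signs, so $\gamma_\nu\ne0$. Take $v_i=\mathrm{He}_\nu(\langle g_i,w\rangle)/(\gamma_\nu\sqrt m)$, where the $g_i$ are the rows of $\sqrt mW_1$. The third fact above gives (2).

### A.2 Bounds on the Ball

Suppose that $\theta_0$ has zero queries, matrices of operator norm at most $3$, and $\|X_i^{(0)}\|\approx\sqrt2$. For $\theta\in\mathcal B$, all attention scores are $O(nr)$, and each sublayer adds a vector of norm at most $10\beta$. Since $20\beta L\le1/5$, every state has norm in $[1,2]$.

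Measure a sequence of states by its largest norm. Each residual branch, before multiplication by $\beta$, has Jacobian bounded by $C$ in the states and by $Cn^2$ in its own weights. Because $(1+C\beta)^{2L}=O(1)$, the Jacobians in $\theta$ of all states, and of $f$, are bounded on $\mathcal B$ by

$$G=Cn^2. \tag{3}$$

## Appendix B Proofs of the Main Results

### B.1 Proof of Lemma 1

Let $x_{i,c}$ indicate that position $i$ of the prefix holds token $c$. By the product rule, the first feed-forward sublayer makes the product of a position indicator and a token indicator readable, up to a normalizing factor. By the averaging rule, after the second attention sublayer we can read

$$\tilde x_{i,c}=\kappa_i\,x_{i,c}/p \tag{4}$$

at the last position $p$. Here $\kappa_i=\|Y_i^{(1)}\|^{-2}\|X_i^{(1)}\|^{-1}\in[1/8,1]$.

The current-token indicators $x_{p,c}$ and the constant $1$ are also readable. The product rule with $\nu=4$ therefore makes

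$$g_c=\|Y_p^{(2)}\|^{-4}\sum_{c'\ne0}\sum_{i=1}^{dH}x_{p,c'}\,\tilde x_{2i-1,c'}\,\tilde x_{2i,c}$$

readable for each non-exit $c$. For every exit $c$, set $g_c=x_{p,0}$ and use one common reading vector.

On every input, $g_c=\Omega(n^{-2})$ on the support of $\pi$ and $g_c=0$ elsewhere. By persistence, these functions are readable at the last layer. By (3), moving within $\mathcal B$ changes each reading by at most $PGr$. The final normalization divides all readings by the same number in $[1,2]$.

The reading vectors thus give legal moves a logit advantage of $\Omega(n^{-2})$ throughout $\mathcal B$, with the exits exactly tied. Multiplying them by $Cn^2(h+\log N)$ gives $U^\circ$. ∎

### B.2 Proof of Lemma 2

**Step 1: the label is a parity.** Along with the prompt, draw a uniformly random leaf other than the goal, and let $y'$ be its arm. Then

$$e_{y_o}-\pi_o=\tfrac{d-1}d\,\mathbb E_{y'}[e_{y_o}-e_{y'_o}].$$

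The *switch* at depth $i$ exchanges the target tokens of the edges $y_i\to y_{i+1}$ and $y'_i\to y'_{i+1}$. Switches are commuting involutions that preserve the joint law of the prompt and the second leaf. A switch at depth $i\ge o$ exchanges the roles of $y_o$ and $y'_o$.

Consider the $\lfloor H/8\rfloor$ deepest switches. Call one *late* if both of its edges lie in the second half of the edge list. Reveal the positions of these edges one at a time. Each lies in the second half with conditional probability at least $(dH/2-H/4)/(dH)\ge3/8$. By a Chernoff bound, for small $c_0$ there are at least $h$ late switches except with probability $e^{-12h}$.

Switching does not change which switches are late. The first $h$ late switches therefore partition the remaining samples into cubes $\{\pm1\}^h$, each carrying the uniform law. On a cube, $e_{y_o}-e_{y'_o}$ is a fixed vector times $\prod_is_i$. It remains to bound

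$$\mathbb E_s\Big[F(s)\prod_{i=1}^hs_i\Big]. \tag{5}$$

**Step 2: a complex extension of the network.** Fix a cube. Replace each of its $2h$ variable positions by two copies, one for each possible token. For $\zeta\in\mathbb C^h$, give weight $(1\pm\zeta_i)/2$ to the copies that are present when $s_i=\pm1$. All other positions have weight $1$.

Every copy has its own state. It attends to itself with weight $1$ and to all copies at earlier positions with their assigned weights. The weights multiply the terms in both the numerator and the denominator of the softmax. Extend normalization by $\hat X=X/\sqrt{X^\top X}$. This map is holomorphic and $C$-Lipschitz within distance $1/10$ of a real vector of norm in $[1,2]$. GELU is entire, and its derivative is bounded on the strip $|\mathrm{Im}\,z|\le2$.

This defines $F(\zeta)$, which agrees with the true network at $\zeta=s$. At $\zeta=0$, all states are real with norm in $[1,2]$, as in Appendix A.2. In particular, $F$ is holomorphic near $0$.

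**Step 3: a large disc at initialization.** Fix a vertex $s$, and put

$$\zeta=\tau s,\qquad R=e^{12},\qquad\delta=\frac{4Rh}{dH}.$$

We show by induction on $l$ that, with high probability, the states after block $l$ are holomorphic on $|\tau|\le2R-lR/L$ and lie within $C\delta$ of their values at $\tau=0$. Let $\Delta$ bound this distance before a given sublayer.

At $\theta_0$, attention at position $i$ is a weighted average with total weight exactly $i$. Between $0$ and $\tau$, the weights change by at most $4Rh$ in $\ell^1$. They do not change at all unless $i>dH$, because the switches are late. The attention branch therefore moves by at most $C\beta(\Delta+\delta)$.

At a feed-forward sublayer, the incoming states are independent of $W_1$. For fixed $\tau$, each coordinate of $\sqrt mW_1(\hat Y(\tau)-\hat Y(0))$ has centered Gaussian real and imaginary parts with standard deviation $O(\delta)$. Its modulus exceeds $1/2$ with probability at most $4e^{-c/\delta^2}$.

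Apply this bound on a $1/m$-net of the disc whose radius is smaller by $R/L$. On that disc, Cauchy's estimate gives $\|\partial_\tau\hat Y\|\le L$. Passing from the net to the whole disc changes each preactivation by at most $3L/\sqrt m\le1/2$. All preactivations then have imaginary part at most $1$, so the branch moves by at most $C\beta\Delta$.

Each sublayer thus replaces $\Delta$ by at most $\Delta+C\beta(\Delta+\delta)$. Since $\beta L\le1$, this keeps $\Delta\le C\delta$, which is below $1/20$ for small $c_0$.

Take a union bound over vertices, blocks, copies, neurons and net points. Their number is at most $2^hm^{O(1)}\le e^{O(h)}$, whereas

$$\delta^{-2}\ge\frac{h}{16R^2c_0^3}.$$

For small $c_0$, the probability that the operator norm bounds hold but the induction fails on a given cube is at most $e^{-13h}$. By Markov's inequality, except with probability $e^{-h}\le1/m$, the failing cubes have total mass at most $e^{-12h}$.

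This step used only the norm of each $W_2^{(l)}$ and its independence from later blocks. It therefore covers the last assertion of the lemma.

**Step 4: all of $\mathcal B$.** On a successful cube, compare $\theta\in\mathcal B$ with $\theta_0$ at the same $\tau$, where $|\tau|\le R$. The attention scores are now $O(nr)$. The weights at position $i$ sum to $i$ and have absolute sum at most $2i$. Hence no denominator vanishes, and the normalized weights change by $O(nr)$ in $\ell^1$.

Induction over sublayers shows that the states differ by at most $Cn^2r$. Indeed, under this bound each preactivation differs by at most $Cn^2r\sqrt m\le1$. It therefore stays in the strip, where the Lipschitz estimates continue to apply.

It follows that each choice of $F(\tau s)$ is holomorphic and bounded by a constant on $|\tau|\le R$. For $\mathrm{softmax}(Df)$, note that the entries of $Df$ have imaginary part at most $1/2$. The denominator has modulus at least $\cos(1/2)$ times the sum of the moduli of its terms.

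**Step 5: Cauchy's estimate.** Write $F(\tau s)=\sum_jF_j(s)\tau^j$. The coefficient $F_j$ is the degree-$j$ homogeneous part of the Taylor series of $F$ at $0$, and $\|F_j(s)\|\le CR^{-j}$. Polynomials of degree below $h$ are orthogonal to $\prod_is_i$. Setting $\tau=1$ bounds the norm of (5) by $CR^{-h}$.

Adding the failing cubes and the samples with too few late switches gives a total of $Ce^{-12h}\le e^{-10h}$. ∎

### B.3 Proof of Theorem 3

Stop all processes when $\theta_s$ first leaves the ball. Put $S=\eta T$, $D_s=\Pi U_s$ and $\mathcal E_s=\mathcal E(U_s,\theta_s)$, and let $\mathbb E_s$ denote expectation given the first $s$ steps. We have

$$\nabla_U\mathcal L=\nabla_U\mathcal E-\mathbb E[(e_{y_{t+1}}-\pi)f^\top],$$

and the last term has norm at most $\epsilon$. The function $\mathcal E$ is nonnegative, convex and $1$-smooth in $U$, so $\|\nabla_U\mathcal E\|^2\le2\mathcal E$. A sample gradient in $U$ has norm at most $\sqrt2$. Hence the minibatch variance is at most $2/b$, and $\|U_s\|\le T$ always.

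**The exit rows stay close.** Fix $\theta$ and $(I-\Pi)U$, and view $\mathcal E$ as a function of $D=\Pi U$. Since $\Pi\pi=0$, its gradient is $\mathbb E[\Pi qf^\top]$. This vanishes at $D=0$, where the exits have equal probabilities. A gradient step of size $\eta\le1$ on a convex $1$-smooth function is nonexpansive. Therefore

$$\mathbb E_s\|D_{s+1}\|^2\le(\|D_s\|+\eta\epsilon)^2+\frac{2\eta^2}b\le\|D_s\|^2+T\epsilon+\frac{2\eta^2}b.$$

By (1), the additive terms sum to at most $3/(n+S)^2$. The maximal inequality for nonnegative supermartingales gives, with probability at least $1-1/n$,

$$\max_s\|D_s\|\le\frac{\sqrt{3n}}{n+S}\le1. \tag{6}$$

**The cheat is learned.** Convexity, assumption 2 and $\eta\le1/4$ give

$$\begin{aligned}\mathbb E_s\|U_{s+1}-U^\circ\|^2-\|U_s-U^\circ\|^2&\le-2\eta(\mathcal E_s-\epsilon)+2\eta\epsilon(\Gamma+T)+\eta^2\Big(4\mathcal E_s+2\epsilon^2+\frac2b\Big)\\&\le-\eta\mathcal E_s+\epsilon(\Gamma+T)+\frac{2\eta^2}b.\end{aligned}$$

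The additive terms sum to at most $1$. Thus $\mathbb E\sum_s\eta\mathcal E_s\le2\Gamma^2$. The same maximal inequality gives, with probability at least $1-1/n$,

$$\max_s\Big(\|U_s-U^\circ\|^2+\eta\sum_{i<s}\mathcal E_i\Big)\le2n\Gamma^2. \tag{7}$$

In particular, $\|U_s\|\le3\sqrt n\,\Gamma$.

**The backbone is starved.** Let $\rho=1-q(\operatorname{supp}\pi)$ be the probability of an illegal move, and let $\bar\rho_s$ be its average over minibatch $s$. Since $\rho\le\mathrm{KL}(\pi\|q)$, Markov's inequality gives $\eta\sum_s\bar\rho_s\le2n\Gamma^2$ with probability at least $1-1/n$.

The projection $I-\Pi$ averages the exit coordinates. At every position it maps $e_{y_{t+1}}$ to $\pi$, and $\|(I-\Pi)(q-e_{y_{t+1}})\|\le2\rho$. The backbone gradient at one position therefore has norm at most

$$G\,\|U^\top(q-e_{y_{t+1}})\|\le2G\big(\|U\|\rho+\|D\|\big).$$

Sum over all steps, including the one that would leave the ball. By (6) and (7), the total displacement is at most

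$$\frac{2G}m\Big(3\sqrt n\,\Gamma\cdot2n\Gamma^2+S\frac{\sqrt{3n}}{n+S}\Big)\le\frac{16n^{3/2}G\Gamma^3}m<r.$$

So on the intersection of the three events, the backbone never leaves the ball. ∎

### B.4 Proof of Theorem 1

Apply Theorem 3 with $\epsilon=e^{-10h}$ and $r=m^{-3/5}$. Its three assumptions are (3), Lemma 1, and Lemma 2 with $o=1$ and $F=f$. The third uses that $e_{y_{t+1}}=\pi$ for $t\ge1$.

We have $\Gamma=(n/\beta)^{O(1)}$. For large $C$, the width condition $m^{2/5}\ge16n^2G\Gamma^3$ holds. Also $\Gamma,T\le e^h$, so $\epsilon\le(\Gamma+T)^{-4}$. This proves part 1.

For part 2, let $D$ consist of the exit rows of $\Pi U_s$. Then $\|D\|\le1$. Restricting the softmax to the exits gives $q(y_1)\le\mathrm{softmax}(Df)_{y_1}$. Apply Lemma 2 with $F=\mathrm{softmax}(Df)$ and take the trace over the exits:

$$\mathbb E[q(y_1)\mid t=0]\le\frac1d+\sqrt d\,e^{-10h}\le\frac1d+e^{-h}.$$

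The total failure probability is at most $3/m+3/n\le4/n$. ∎

### B.5 Proof of Theorem 2

Here $P_0$ denotes a polynomial in $n$ and $1/\beta$ that does not depend on $a$. We choose $a$ after $P_0$, and then $m$ and $T$ after $a$.

**Step 1: the normalizing factors are deterministic.** Under the sparse initialization, the facts in Appendix A.1 give

$$\langle X_i^{(1)},X_j^{(1)}\rangle\approx\langle X_i^{(0)},X_j^{(0)}\rangle+\beta^2K\big(\langle\hat X_i^{(0)},\hat X_j^{(0)}\rangle\big).$$

Here $K(u)=\mathbb E\,\sigma(\xi)\sigma(\xi')$ for standard Gaussians of correlation $u$, and $K$ is Lipschitz. Up to $\approx$, the inner product depends only on whether $i=j$ and whether the two tokens agree. In particular, $\kappa_i$ in (4) is $\approx$ a constant.

The number of pairs of equal tokens in a star-graph prefix depends only on its length $p$. The norm of the average computed by the second attention sublayer is therefore determined by $p$, up to $\approx$. Hence $\|X_p^{(2)}\|\approx c_p$ for deterministic numbers $c_p\in[1,3/2]$.

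We can thus read $x_{i,c}/p$, the current token, and functions of $p$ after block 2, using vectors of norm at most $P_0$.

**Step 2: each stage is a least-squares problem.** Let $\psi_j$ be the activations of block $j+2$ at the last position, so $\|\psi_j\|\le3$. Gradient descent keeps $W_2^{(j+2)}$ in the form $(a/\beta)V_j^\top\Theta$. Therefore

$$X_p^{(j+2)}=X_p^{(j+1)}+aV_j^\top\Theta\psi_j,\qquad z_j=a^{-1}V_jX_p^{(j+1)}+\Theta\psi_j\approx\Theta\psi_j.$$

In terms of $\Theta$, the stage is gradient descent from zero, with step $1/9$, on a nonnegative convex $9$-smooth function $\Phi$. Let $\Theta_j$ be its output. The standard one-step inequality is

$$\Phi(\Theta^+)\le\Phi(\Theta^*)+\tfrac92\big(\|\Theta-\Theta^*\|^2-\|\Theta^+-\Theta^*\|^2\big).$$

Summing it gives, for every $\Theta^*$,

$$\Phi(\Theta_j)\le\Phi(\Theta^*)+\frac{9\|\Theta^*\|^2}{2J},\qquad\|\Theta_j-\Theta^*\|^2\le\|\Theta^*\|^2+\frac{2J}9\Phi(\Theta^*). \tag{8}$$

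Taking $\Theta^*=0$ shows that $\|\Theta_j\|\le\sqrt J$ and $\mathbb E\|z_j\|^2\le5$.

The stage writes a polynomially bounded vector in the row space of $V_j$. This space is independent of the earlier states and reading vectors. Hence readable functions stay readable, and

$$\|X_p^{(j+2)}\|^2\approx c_p^2+a^2\sum_{i\le j}\|z_i\|^2. \tag{9}$$

Put $\chi_j=c_p^2/\|X_p^{(j+1)}\|^2$. Up to $\approx$, equation (9) gives

$$0\le1-\chi_j\le\min\Big\{1,\;a^2\sum_{i<j}\|z_i\|^2\Big\}. \tag{10}$$

**Step 3: lookahead $H$.** Define $Q_{c,c'}=\sum_{i\le dH}x_{2i-1,c}\,x_{2i,c'}$ for $c\ne0$, and let row $0$ vanish. This partial permutation matrix sends each node of depth at least two to its parent. With $z_0=\bar z_0=0$, the targets satisfy

$$\bar z_j=\mathbf 1\{t+o_j=H\}\,e_{y_H}+Q\bar z_{j-1}.$$

The goal $y_H$ occupies a fixed position of the prompt, and $z_{j-1}$ is read by the rows of $V_{j-1}/a$. Apply (2) with $\nu=4$, using a function of $p$ as one factor. We obtain $\Theta^*$ with $\|\Theta^*\|\le P_0/a$ and

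$$\Theta^*\psi_j\approx\chi_j^2\big(\mathbf 1\{t+o_j=H\}\,e_{y_H}+Qz_{j-1}\big).$$

Let $\Delta_j=(\mathbb E\|z_j-\bar z_j\|^2)^{1/2}$. By (10), $\mathbb E(1-\chi_j^2)^2\le Ca^2H$. Since $\|Q\|_{\rm op}\le1$, the first bound in (8) gives

$$\Delta_j\le\Delta_{j-1}+Ca\sqrt H+\frac{3P_0}{a\sqrt J}+Pm^{-1/3}.$$

Errors therefore add across stages, and $\Delta_H\le CH^{3/2}P_0\sqrt a$.

Take $U^*=(M/a)V_H$ with $M=2\log(4NH/\varepsilon)$. Its logits are $Mz_H/\|X_p^{(L)}\|$. By (9), the denominator is at least $1/2$, and it exceeds $2$ with probability at most $5a^2H$. Cross-entropy is $\sqrt2$-Lipschitz in the logits, so for large $C_1$,

$$\mathcal L(U^*)\le Ne^{-M/2}+5a^2H\log N+3M\Delta_H\le\frac\varepsilon{2H}.$$

Phase II is SGD on a convex loss with gradients of norm at most $\sqrt2$. Hence, for large $C_2$,

$$\mathbb E\,\frac1T\sum_{s<T}\mathcal L(U_s)\le\mathcal L(U^*)+\frac{\|U^*\|^2}{2\eta T}+\eta\le\frac\varepsilon H.$$

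A sampled answer is correct with probability $\mathbb E\prod_tq(y_{t+1})\ge1-H\mathcal L$. This proves part 1.

**Step 4: constant lookahead.** Let $\tilde z_j$ be the distribution reached by $o_j$ uniformly random forward moves from the current node, or zero if these moves run past a leaf. Then $\tilde z_j=\bar z_j$ for $t\ge1$, and $\tilde z_j=\pi_{o_j}$ for $t=0$.

Each entry of $\tilde z_j$ is a sum of $n^{O(k_0)}$ products. Each product consists of a function of $p$, a current-token indicator, and $2o_j$ prompt indicators. By (2) with $\nu=2o_j+2$, there is $\Theta^*$ with

$$\|\Theta^*\|\le P_0,\qquad\Theta^*\psi_j\approx\chi_j^{o_j+1}\tilde z_j.$$

There is no factor $1/a$ in this bound, because no earlier prediction has to be read.

We show by induction that $\|\Theta_j\|\le3P_0$. This implies $\|W_2^{(j+2)}\|\le3aP_0/\beta\le1$. Apply Lemma 2 to the procedure in which a trained matrix is reset to zero whenever its norm exceeds $1$. The induction will show that no reset occurs.

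Let $\tilde\Phi$ be the stage loss with $\tilde z_j$ in place of $\bar z_j$. The induction hypothesis and (10) give $\tilde\Phi(\Theta^*)\le Ca^4H^2P_0^4$. By the second bound in (8), gradient descent on $\tilde\Phi$ ends within distance $(P_0^2+CaH^2P_0^4)^{1/2}\le\frac32P_0$ of $\Theta^*$.

The gradients of $\Phi$ and $\tilde\Phi$ differ by the constant matrix $\mathbb E[(\bar z_j-\tilde z_j)\psi_j^\top]$. By Lemma 2, its norm is at most $e^{-10h}$. Gradient steps are nonexpansive, so the two runs end within $Je^{-10h}\le P_0/2$ of each other. Thus $\|\Theta_j\|\le3P_0$, which completes the induction.

Now take the backbone at the end of Phase I as $\theta_0$. Its matrices have operator norm at most $3$, so Appendix A.2 and Lemma 2 apply. Lemma 1 applies because the functions $g_c$ are still readable, by Step 2. The argument of Appendix B.4 then proves part 2. ∎
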